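\documentclass[10pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{Spurious Topology in Maximum Likelihood Fits of Simplicial Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A simplicial mixture model weights every $k$-simplex on $m$ movable vertices and adds Gaussian noise. It was proposed so that maximising the likelihood would reveal the topology of data. We prove that for large $m$, and noise covariances of bounded condition number, the maximum can have badly wrong topology even with unlimited exact data. For every smooth closed curve of nonvanishing curvature in $\R^n$, $n\geq4$, carrying a smooth positive density, every nearly optimal graph has at least $am$ independent cycles for some $a>0$. In high dimensions $a$ is exponentially large in $n$. Linearly many cycles also appear for an elongated ellipse in the plane with isotropic noise. When $d$-simplices are fitted to a round $d$-sphere in $\R^n$, with $d\geq3$ and $n\geq2d+1$, the $d$th Betti number has the largest possible order $m^{d+1}$, and the fitted distribution does not converge to that of the data.
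\end{abstract}

\maketitle

\section{Introduction}
The homology of a manifold can be computed from a dense enough sample, provided that a suitable length scale is supplied~\cite{nsw}. A probabilistic model offers a way to avoid this choice, because the likelihood can decide which simplices are needed. The \emph{simplicial mixture models} of Griffin~\cite{griffin} carry this idea furthest. All $k$-simplices on $m$ vertices are made available, and the weights, the vertex positions and the noise are fitted together. The simplices which keep a positive weight are meant to describe the shape of the data. Griffin gives encouraging experiments and leaves open whether the fit reliably recovers a known ground truth.

We study this question in favourable circumstances. The data lie exactly on a smooth closed manifold, there are as many observations as we like, and the likelihood is maximised globally. Does the fitted complex have the topology of the manifold once $m$ is large?

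We show that it does not for a wide class of examples. Throughout, $m$ is large and the condition number of the fitted covariance is bounded by a fixed constant.

For a closed curve in $\R^n$ with nonvanishing curvature and smooth positive density, the first Betti number of the fitted graph is at least $am$ whenever $n\geq4$. For large $n$ one can take $a=e^{c_0n}$ with $c_0>0$ absolute. The cycles are present in every nearly optimal model, and they survive the deletion of any edges of sufficiently small total weight. Linearly many cycles also occur in the plane, for a uniformly sampled ellipse with axis ratio at least~$5$ and isotropic noise.

For a round sphere the failure is visible at a fixed scale. If $d$-simplices are fitted to $S^d\subset\R^{d+1}\subset\R^n$, with $d\geq3$ and $n\geq2d+1$, then the fitted complex contains a positive proportion of all possible simplices, and a fixed amount of its mass stays a fixed distance from the sphere. We also treat manifolds that need not lie in a subspace. For example, when $d\geq8$ and a $d$-manifold in $\R^{3d}$ is nowhere flat, every quasi-uniform triangulation falls short of the optimal log-likelihood by a multiple of $\log m$.

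These results have one cause. The likelihood rewards a small noise level once for each normal direction, but it charges only once for mass placed away from the data. The number of simplices is not limited, so it pays to use many that merely cross the manifold.

Section~\ref{section_smm} recalls the model. In Section~\ref{section_examples} we compute the likelihood of a polygon and give two graphs that improve on it. In Section~\ref{section_cycles} we prove that no graph with few edges can match them, which gives our main result, Theorem~\ref{thm_cycles}. Simplices of higher dimension are treated in Section~\ref{section_higher}. We compare with other work in Section~\ref{section_discussion} and list what remains open in Section~\ref{section_final}. Appendix~\ref{section_samples} transfers the results to samples of polynomial size and to slightly noisy data.

\section{Simplicial Mixture Models}
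\label{section_smm}
We use the notation of~\cite{griffin}. Let $A_k(m)$ be the set of multi-sets of $k+1$ elements of $\{1,\dots,m\}$. These are called $k$-simplices, and a simplex with a repeated element is \emph{degenerate}. The vertex positions are the columns of an $n\times m$ matrix $V$.

For $S\in A_k(m)$, let $VU_S$ be the combination of the $k+1$ vertices of $S$ with coefficients drawn uniformly from the standard simplex. It takes values in their convex hull $[S]$, and it is uniform there if $\vol_k[S]>0$. Write $g_S$ for the density of $VU_S+N(0,\Sigma)$. A \emph{model} is a triple $(\bp,V,\Sigma)$, where $\bp$ is a probability vector on $A_k(m)$. Its density is $\rho=\sum_Sp_Sg_S$.

\begin{definition}
Let $\nu$ be the distribution of the data and fix $\chi\geq1$. The \emph{log-likelihood} of a model is $\ell=\int\log\rho\,d\nu$. Let $\ell_m^*$ be its supremum over models with $m$ vertices for which $\Sigma$ has condition number at most $\chi$. Such a model is \emph{$\delta$-optimal} if $\ell\geq\ell^*_m-\delta$. Its \emph{fitted complex} is the abstract simplicial complex generated by the supports of the simplices with $p_S>0$. We write $b_j$ for the Betti numbers of this complex.
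\end{definition}

The case $\chi=1$ is that of isotropic noise, $\Sigma=\sigma^2I$, and our proofs reduce to it. Constants $c,C>0$ may change from line to line. They may depend on $\nu,n,k,\chi$, unless they are called absolute, but never on $m$ or on the model.

Two bounds on the components will be used repeatedly. Let $\Sigma=\sigma^2I$ and let $D_S(x)$ be the distance from $x$ to $[S]$. If $y^*$ is the point of $[S]$ nearest to $x$, then $|x-y|^2\geq D_S(x)^2+|y-y^*|^2$ for $y\in[S]$. Integrating over $y$ gives
\begin{equation}\label{eq_pointwise}
g_S(x)\leq\frac{(2\pi\sigma^2)^{-(n-k)/2}}{\vol_k[S]}\,e^{-D_S(x)^2/2\sigma^2}.
\end{equation}
Now suppose that $\nu$ has a bounded density on a compact $d$-manifold, so that a ball of radius $r$ has mass at most $Cr^d$. Then $\int e^{-|x-y|^2/4\sigma^2}d\nu(x)\leq C\sigma^d$ for every $y$. Hence for every simplex, degenerate or not,
\begin{equation}\label{eq_integrated}
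\int g_S\,e^{D_S^2/4\sigma^2}\,d\nu\leq C\sigma^{d-n}.
\end{equation}

\section{Example fits to a curve}
\label{section_examples}
In this section and the next, $k=1$ and $\Gamma\subset\R^n$ is a smooth embedded closed curve. It has arc length parametrisation $\gamma(s)$ and curvature $\kappa(s)>0$, and $d\nu=f\,ds$ with $f$ smooth and positive. Until the proof of Theorem~\ref{thm_cycles} the noise is isotropic.

It is convenient to rescale the components. For an edge $e$, of length $|e|$, put
\[
G_e=(2\pi\sigma^2)^{(n-1)/2}g_e,\qquad G=\sum_ep_eG_e,\qquad
L(\sigma)=\int\log f\,d\nu-\frac{n-1}2\log(2\pi\sigma^2).
\]
Then
\begin{equation}\label{eq_split}
\ell=L(\sigma)+\int\log(G/f)\,d\nu .
\end{equation}
The following quantities describe the best polygon:
\[
Q=\int(f\kappa^2)^{1/5}ds,\qquad E_m=\frac{Q^5}{720\,m^4},\qquad
\beta(s)=\frac{90(n-1)}Q\,\kappa^{2/5}f^{-4/5},
\]
\[
P_m=\max_\sigma\Bigl(L(\sigma)-\frac{E_m}{2\sigma^2}\Bigr)=2(n-1)\log m+O(1).
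\]
The maximum is attained at $\sigma_m^2=E_m/(n-1)$. Observe that $\int\beta\,d\nu=90(n-1)$.

For a large integer $M$ let $h(s)=Q/\bigl(M(f\kappa^2)^{1/5}\bigr)$, and introduce the coordinate $x\in\R/M\Z$ on $\Gamma$ by $ds=h\,dx$. Let $v(a,y)$ be the point $\gamma-\frac y2h^2\gamma''$, evaluated at $x=a$. We call $y$ its \emph{height}. The edge $e$ from $v(a,y)$ to $v(b,y')$, where $a<b$, is said to \emph{cover} the points $x\in[a,b]$. Its \emph{residual} there is
\[
R_e(x)=\frac{(b-x)y+(x-a)y'}{b-a}-(x-a)(b-x).
\]

\begin{lemma}\label{lem_construct}
Consider graphs on such vertices in which the heights, the spans $b-a\geq1$ and the number of vertices per unit of $x$ are bounded independently of $M$. Suppose that every $x$ is covered. Let the numbers $w_e$ be bounded below by a positive constant, with $\sum_{e\text{ covers }x}w_e\leq1$ for almost all $x$. If $\sigma\asymp M^{-2}$, then there are weights $\bp$ for which, uniformly as $M\to\infty$,
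\[
\ell\geq L(\sigma)+\int\log\sum_{e\text{ covers }x}w_e\exp\Bigl(-\frac{\kappa^2h^4}{8\sigma^2}R_e(x)^2\Bigr)d\nu-o(1).
\]
\end{lemma}
\begin{proof}
Take $p_e$ proportional to $w_ef|e|$, with $f$ evaluated at an end of $e$. The normalising constant is at most $1+o(1)$.

Use Cartesian coordinates at $\gamma(s(a))$ whose first two axes are the tangent and the principal normal. Divide the first coordinate by $h$ and the others by $\kappa h^2/2$. By Taylor's theorem the curve becomes $(x-a,(x-a)^2,0)+O(1/M)$, and $v(b,y')$ becomes $(b-a,(b-a)^2-y',0)+O(1/M)$. So a covered point is at distance $\frac12\kappa h^2(|R_e|+o(1))$ from the line of $e$.

Since $\sigma=o(hM^{-1/2})$, it follows that
\[
|e|G_e=(1+o(1))\exp(-\kappa^2h^4R_e^2/8\sigma^2)
\]
when $x$ is at least $M^{-1/2}$ from both $a$ and $b$. The points excluded for some edge have total measure $o(1)$. Every covered point is within $O(\sigma)$ of $e$, so $|e|G_e$ is bounded below at the excluded points too. Now apply~\eqref{eq_split}.
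\end{proof}

\subsection{The polygon}
Take $M=m$ and $\sigma=\sigma_m$, so that $\kappa^2h^4/8\sigma^2=\beta$. Join the vertices $v(a,\frac16)$, $a\in\Z/m\Z$, in a cycle and let $w_e=1$. On the cell $[0,1]$ the residual is $R(x)=\frac16-x(1-x)$, and $\int_0^1R^2=\frac1{180}$. Lemma~\ref{lem_construct} gives
\[
\ell\geq L(\sigma_m)-\tfrac{n-1}2-o(1)=P_m-o(1).
\]
We shall see that no graph with $m$ edges does better by more than $o(1)$.

\subsection{Adding chords}
The polygon is furthest from the curve near its vertices. A chord leaving a vertex reaches the curve sooner than a side does, and this can outweigh the mass that the chord wastes further on.

\begin{lemma}\label{lem_chords}
Suppose that $\max\beta\geq270$, which always holds for $n\geq4$. Then there is $a_0>0$ such that $\ell_m^*\geq P_m+a_0$ for all large $m$.
\end{lemma}
\begin{proof}
Choose an arc $I$ on which $\beta\geq264$, and a small $\eps>0$. Give the sides of the polygon that meet $I$ the value $w_e=1-\eps$. Add the chords from $v(a,\frac16)$ to $v(a+4,\frac16)$ that lie over $I$, with $w_e=\eps/4$.

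Apart from boundedly many cells at the ends of $I$, each cell of $I$ is covered by four chords. Call the cell $[0,1]$. The chord starting at $0$ has residual $R(x)-3x$, and
\[
R(x)^2-(R(x)-3x)^2=x-15x^2+6x^3\geq x-15x^2 .
\]
The chord ending at $1$ is its mirror image. So the sum in Lemma~\ref{lem_construct} is multiplied by $1-\eps+\eps F(x)$, where $F$ is bounded and
\[
\int_0^1F\,dx\geq\frac12\int_0^{1/15}e^{264(x-15x^2)}dx
=\frac{e^{4.4}}2\int_{-1/30}^{1/30}e^{-3960z^2}dz .
\]
The last interval extends more than $2.9$ standard deviations to each side. As $e^{4.4}>81$ and $\sqrt{\pi/3960}>0.028$, the right side exceeds $\frac12\cdot81\cdot0.028\cdot0.99>1.1$. The log-likelihood therefore gains at least $\nu(I)(0.1\eps-C\eps^2)-o(1)$, which is positive for small $\eps$.
\end{proof}

\begin{remark}\label{rem_ellipse}
The hypothesis can hold in the plane. Let $\nu$ be uniform on an ellipse with axis ratio $r$. By concavity the mean of $\kappa^{2/5}$ is at most $(2\pi/|\Gamma|)^{2/5}$, and $|\Gamma|\max\kappa\geq4r^2$. Hence $\max\beta\geq90(2r^2/\pi)^{2/5}$, which exceeds $270$ for $r\geq5$.
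\end{remark}

\subsection{Fans of edges}
In high dimensions there is a much better graph. It has vertices well outside the curve, from which edges cross the curve at angles of many different orders of magnitude. Each order of magnitude contributes equally to covering it.

\begin{lemma}\label{lem_fans}
For an absolute constant $C_1$ and all large $m$,
\[
\ell_m^*\geq P_m+(n-1)(\log n-C_1).
\]
\end{lemma}
\begin{proof}
Let $M=\lfloor m/2\rfloor$ and $Y=2^{n+8}$. Use the vertices $v(a,Y)$ for integers $a$, and the vertices $v(z_i,0)$, where the $z_i$ are independent and uniform on $[i,i+1)$. Join $v(a,Y)$ to $v(z_i,0)$ whenever $a+1\leq i\leq a+Y+1$. We may take $w_e=(Y+2)^{-2}$. If this edge covers $x$, then
\[
|R_e(x)|=\frac{z_i-x}{z_i-a}\,\bigl|Y-(x-a)(z_i-a)\bigr|\leq\bigl|Y-(x-a)(z_i-a)\bigr| .
\]

Fix $x$, and let $R_*$ be the least value of $|R_e(x)|$ over covering edges. Let $t\leq\frac12$. For each integer $a$ such that $u=x-a$ lies in $[1,\sqrt Y/2]$, consider the window with centre $a+Y/u$ and radius $t/u$. If a window contains some $z_i$, then the corresponding edge is present and covers $x$, so $R_*\leq t$. The centres are more than $1$ apart, so the windows are disjoint. Their total length is
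\[
2t\sum\frac1u\geq2t\bigl(\tfrac12\log Y-\log4\bigr)\geq\tfrac t2\log Y .
\]
By independence $\Pr(R_*>t)\leq Y^{-t/2}$. Also $R_*\leq2$ always, as one sees by taking $u\in[1,2)$ and the point $z_i$ in the same cell as $a+Y/u$. Therefore
\[
\mathbb E R_*^2\leq\frac8{\log^2Y}+4Y^{-1/4}\leq\frac{C}{\log^2Y}
\]
with $C$ absolute.

Take $\sigma=\sigma_m/\log Y$. Then $\kappa^2h^4/8\sigma^2=(16+o(1))\beta\log^2Y$. Keep only the best edge in Lemma~\ref{lem_construct} and average over the $z_i$. For some choice of them,
\[
\ell\geq L(\sigma_m)+(n-1)\log\log Y-2\log(Y+2)-C(n-1)-o(1),
\]
again with $C$ absolute. Since $\log Y\asymp n$, this proves the lemma.
\end{proof}

\section{The cycle theorem}
\label{section_cycles}
Theorem~\ref{thm_cycles} says that a graph cannot be nearly optimal unless it has many more edges than vertices. To prove it we bound the likelihood of an arbitrary graph with $\Delta m$ edges. We first estimate how much of the curve the edges on $m$ points can approach. This fixes the order of the noise level. We then reduce the likelihood to a mean squared distance, and finally bound that distance from below.

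We shall use Jensen's inequality in the form
\begin{equation}\label{eq_jensen}
\int_A\log(u/f)\,d\nu\leq\nu(A)\log\Bigl(\frac1{\nu(A)}\int_Au\,ds\Bigr)\qquad(A\subset\Gamma,\ u\geq0).
\end{equation}
Write $T_e(t)=\{s:D_e(\gamma(s))\leq t\}$ for the \emph{contact set} of an edge. In the present notation, \eqref{eq_pointwise} and~\eqref{eq_integrated} give
\begin{equation}\label{eq_Gbounds}
G_e\leq\frac{e^{-D_e^2/2\sigma^2}}{|e|},\qquad
\int_\Gamma G_e\,ds\leq C,\qquad
\int_{\Gamma\setminus T_e(t)}G_e\,ds\leq Ce^{-t^2/4\sigma^2}.
\end{equation}

Call an arc $I$ \emph{gentle} if there are constants $\kappa_I,f_I$ with the following properties. Its orthogonal projection to one of its osculating planes is the graph of a function $\varphi(x)$ with $|\varphi'|\leq\frac12$, $ds\leq2\,dx$ and $\kappa_I\leq\varphi''\leq2\kappa_I$. Moreover $\kappa$ and $f$ are within a factor $2$ of $\kappa_I$ and $f_I$. Every short enough arc is gentle.

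An edge is \emph{steep} for $I$ if its projection is a point or has slope greater than $1$ in absolute value. A steep edge has $|T_e(t)\cap I|\leq Ct$. For any other edge, the difference between $\varphi$ and the projected line is convex, and has absolute value at most $2t$ on $T_e(t)$. Covering $\Gamma$ by gentle arcs, we see that every edge satisfies
\begin{equation}\label{eq_contact}
|T_e(t)|\leq C\sqrt t .
\end{equation}

\begin{lemma}\label{lem_incidence}
There is an absolute constant $C$ with the following property. Given a gentle arc $I$, any $m'$ points of $\R^n$, and numbers $t>0$ and $J\geq1$, there is a set $B\subset I$ such that
\[
|B|\leq Cm'\sqrt{tJ/\kappa_I}\qquad\text{and}\qquad
|T_e(t)\cap I\setminus B|\leq C2^{-J}\sqrt{t/\kappa_I}
\]
for every edge $e$ between two of the points that is not steep.
\end{lemma}
\begin{proof}
Project to the plane, divide the vertical coordinate by $\kappa_I$, and extend $\varphi$ to $\R$ with $1\leq\varphi''\leq2$. Put $u=2t/\kappa_I$. For each edge that is not steep, let $r$ be $\varphi$ minus the line of the edge, so that $|r|\leq u$ on the contact set. By convexity, the set where $|r|\leq u$ and $|r'|\geq\theta$ has length at most $4u/\theta$. Let $B$ be the set of $x$ where $|r|\leq u$ and $|r'|\leq2^J\sqrt u$ for some edge. The second assertion follows, and it remains to bound $|B|$.

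To a projected point $(a,y)$ associate the function
\[
\psi(x)=\varphi(x)+\varphi'(x)(a-x)-y,\qquad\psi'(x)=\varphi''(x)(a-x).
\]
If $\psi(a)\geq0$, then $\psi$ has zeros $z_-\leq a\leq z_+$, which are the points of tangency from $(a,y)$. Otherwise set $z_\pm=a$. Call $z_\pm$ the \emph{shadows} of the point. For $x\geq a$, integrating $\psi'$ gives
\[
|\psi(x)|\geq\tfrac12|x-z_+|\max(x-a,\,|x-z_+|),
\]
and a symmetric bound holds for $x\leq a$. For a line through $(a,y)$ we have $\psi(x)=r(x)+r'(x)(a-x)$. Suppose that $|r(x)|\leq u$ and $|r'(x)|\leq\theta$, where $\theta\geq\sqrt u$. Comparing the two formulae shows that $x$ is within $2\theta+\sqrt{2u}\leq4\theta$ of a shadow. This applies to both ends of the edge.

There are $2m'$ shadows, counted with multiplicity. For $\lambda>0$, let $\Omega$ be the union of all intervals that contain more than $\lambda$ shadows per unit length. The Hardy--Littlewood maximal inequality gives $|\Omega|\leq Cm'/\lambda$.

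Put $\theta_j=2^j\sqrt u$ for $0\leq j\leq\lceil J\rceil$. Say that an edge has \emph{order} $j$ at $x$ if $|r(x)|\leq u$ and $j$ is least with $|r'(x)|\leq\theta_j$. Each edge has order $j$ on a set of length at most $8u/\theta_j$. For $j=0$ this follows from $r''\geq1$.

Fix $j$ and cut $\R$ into intervals $W$ of length $\theta_j$. Let $m_W$ count the shadows within $4\theta_j$ of $W$. At most $m_W^2$ edges have order $j$ somewhere in $W$. If $W\not\subset\Omega$, then $m_W\leq9\lambda\theta_j$. So the part of $B\setminus\Omega$ due to order $j$ has length at most
\[
\sum_Wm_W\cdot9\lambda\theta_j\cdot\frac{8u}{\theta_j}\leq Cm'\lambda u .
\]
Summing over $j$ gives $|B|\leq Cm'(1/\lambda+\lambda uJ)$. Take $\lambda=(uJ)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem_noise}
For large $m$, every model with $\ell\geq P_m-1$ has $c\leq m^2\sigma\leq C$. Moreover $\ell_m^*\leq P_m+C$.
\end{lemma}
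\begin{proof}
By~\eqref{eq_split}, \eqref{eq_jensen} and~\eqref{eq_Gbounds},
\[
\ell\leq L(\sigma)+C\leq P_m-(n-1)\log(m^2\sigma)+C .
\]
This gives the upper bound on $\sigma$, and the last assertion will follow from the lower bound.

Fix a gentle arc $I$ and a small constant $c_1$. Put $J=c_1(m^2\sigma)^{-2/3}$ and $t=\sigma\sqrt J$, so that $m^2tJ=c_1^{3/2}$. If $J<1$ there is nothing to prove. Otherwise remove three sets from $I$: the set $B$ of Lemma~\ref{lem_incidence}, the contact sets $T_e(t)$ of all steep edges, and the points within $2\sqrt t$ of a vertex. Their total length is at most $C(m\sqrt{tJ}+m^2t+m\sqrt t)$. So for small $c_1$ the remaining set $I'$ has length at least $|I|/2$.

Steep edges, and edges shorter than $\sqrt t$, are at distance at least $t$ from $I'$. Any other edge has $G_e\leq t^{-1/2}$ and $|T_e(t)\cap I'|\leq C2^{-J}\sqrt t$. By~\eqref{eq_Gbounds} we get $\int_{I'}G\,ds\leq Ce^{-J/4}$. Applying~\eqref{eq_jensen} to $I'$ and to its complement yields
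\[
\ell\leq P_m-(n-1)\log(m^2\sigma)-c(m^2\sigma)^{-2/3}+C .
\]
Hence $m^2\sigma$ is bounded below.
\end{proof}

\begin{lemma}\label{lem_reduce}
Given $\Lambda,\eps>0$, there are $\delta,L_0>0$ such that the following holds for large $m$. Take a model with $\ell\geq P_m-1$ and delete edges of total weight at most $\delta$ from its graph. Let $D(s)$ be the distance from $\gamma(s)$ to the remaining edges of length at most $L_0/m$. Then
\[
\ell\leq L(\sigma)-\int\min\bigl(D^2/2\sigma^2,\Lambda\bigr)\,d\nu+\eps .
\]
\end{lemma}
\begin{proof}
We have $\sigma\asymp m^{-2}$. Let $A$ be a large constant and write $T_e=T_e(A\sigma)$. Let $B$ be the set of points of $\Gamma$ within $2m^{-3/2}$ of a vertex, so that $\nu(B)=o(1)$.

Edges shorter than $m^{-3/2}$, which include the degenerate ones, have $T_e\subset B$. An edge longer than $L_0/m$ has $\int_{T_e}G_e\,ds\leq C\sqrt A/L_0$, by~\eqref{eq_Gbounds} and~\eqref{eq_contact}. For an edge of intermediate length, $T_e$ has diameter at most $|e|+2A\sigma$ in $\R^n$, and so $|T_e|\leq(1+o(1))|e|$.

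Let $W=\sum p_e1_{T_e}/|e|$, summed over the remaining edges of intermediate length. Outside $B$ we have $G\leq e^{-D^2/2\sigma^2}W+G'$, where $G'$ collects all other contributions and
\[
\int W\,ds\leq1+o(1),\qquad\int G'\,ds\leq C\bigl(\delta+e^{-A^2/4}+\sqrt A/L_0\bigr).
\]
Put $q=\min(D^2/2\sigma^2,\Lambda)$. Then $Ge^q\leq W+e^\Lambda G'$ outside $B$, and $Ge^q\leq e^\Lambda G$ on $B$. Choose $A$, then $L_0$ and $\delta$, so that $e^\Lambda\int G'\,ds\leq\eps/2$. Applying~\eqref{eq_jensen} to $B$ and to its complement gives $\int\log(Ge^q/f)\,d\nu\leq\eps/2+o(1)$.
\end{proof}

\begin{lemma}\label{lem_distance}
Fix $\Delta\geq1$ and $L_0$. Consider a graph with at most $m$ vertices and $\Delta m$ edges, each of length at most $L_0/m$, and let $D(s)$ be the distance from $\gamma(s)$ to its edges. Then
\[
\int\min(D^2,Cm^{-4})\,d\nu\geq(\theta-o(1))E_m,\qquad
\theta=\max\Bigl(\Delta^{-4},\frac{c_2}{\log^2(2\Delta)}\Bigr).
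\]
Here $c_2>0$ is absolute, and $C$ does not depend on $\Delta$ or $L_0$.
\end{lemma}
\begin{proof}
Put $t(s)=\tau\kappa^{1/5}f^{-2/5}$, with $\tau\asymp m^{-2}$ to be chosen. Then $\int t^2d\nu=\tau^2Q$, and $ft^{5/2}\kappa^{-1/2}=\tau^{5/2}$ at every point. For the first bound we use
\[
\int\min(D^2,t^2)\,d\nu\geq\tau^2Q-\sum_e\int(t^2-D_e^2)_+\,d\nu .
\]
The integrand for an edge is supported on an arc of length $O(1/m)$. Project this arc to one of its osculating planes, obtaining a graph with $\varphi'=O(1/m)$ and $\varphi''\geq\kappa'=(1-o(1))\kappa$. If the projected edge is a point, or has slope exceeding $m^{-1/2}$ in absolute value, then the support has length $O(m^{-3/2})$ and the integral is $o(m^{-5})$.

Otherwise $D_e\geq(1-o(1))|r|$, where $r$ is $\varphi$ minus the line of the edge. Extend $\varphi$ to $\R$ keeping $\varphi''\geq\kappa'$. Then $r'^2\geq2\kappa'(r-\min r)$. Changing variable from $x$ to $r$ shows that $\int(t^2-r^2)_+dx$, with $t$ frozen, is at most its value for the parabola $\frac12\kappa'x^2+\min r$. That value is $t^{5/2}(2/\kappa')^{1/2}\Phi(z)$ for some $z$, where
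\[
\Phi(z)=\int_\R\bigl(1-(x^2-z)^2\bigr)_+dx .
\]
We have $\Phi(z)=0$ for $z\leq-1$, and $\Phi(z)=\frac8{15}(1+z)^{3/2}(3-2z)$ for $|z|\leq1$. For $z\geq1$ the function $\Phi(z)=\int_{-1}^1(1-y^2)(y+z)^{-1/2}dy$ is decreasing. So the maximum is at $z=\frac12$, where $\sqrt2\,\Phi=8\sqrt3/5$. Consequently
\[
\int\min(D^2,t^2)\,d\nu\geq\tau^2Q-\tfrac{8\sqrt3}5\tau^{5/2}\Delta m-o(m^{-4}).
\]
For $\sqrt\tau=Q/(2\sqrt3\,\Delta m)$ the right side is $(\Delta^{-4}-o(1))E_m$.

For the second bound, partition $\Gamma$ into gentle arcs $I$. Put $t_I=\tau\kappa_I^{1/5}f_I^{-2/5}$ and $J=\log_2(2\Delta)$. Let $e_I$ count the edges that come within $t_I$ of $I$, and let $m_I$ count their vertices. For large $m$ each edge or vertex is counted for at most two arcs, so $\sum m_I\leq2m$ and $\sum e_I\leq2\Delta m$. By Lemma~\ref{lem_incidence},
\[
|\{s\in I:D\leq t_I\}|\leq C\sqrt{t_I/\kappa_I}\,\bigl(m_I\sqrt J+2^{-J}e_I\bigr)+Ce_It_I
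\]
with $C$ absolute. Multiplying by $f_It_I^2$ and summing gives
\[
\sum_I\int_I\min(D^2,t_I^2)\,d\nu\geq c_3\tau^2Q-C_3\tau^{5/2}m\sqrt J-o(m^{-4}),
\]
where $c_3,C_3$ are absolute. Take $\sqrt\tau=c_3Q/(2C_3m\sqrt J)$. In both parts $m^2\tau$ is bounded independently of $\Delta$ and $L_0$, as required.
\end{proof}

We combine the last three lemmas. Given $\Delta\geq1$ and $\eps>0$, there is $\delta>0$ with the following property for large $m$. If at most $\Delta m$ edges of a model remain after deleting edges of total weight at most $\delta$, then
\begin{equation}\label{eq_sparse}
\ell\leq P_m+(n-1)\min\bigl(2\log\Delta,\ \log\log(2\Delta)+C_2\bigr)+\eps,
\end{equation}
where $C_2\geq1$ is absolute. To see this we may assume $\ell\geq P_m-1$. Then $\sigma\asymp m^{-2}$, so $\Lambda$ can be chosen with $2\sigma^2\Lambda$ above the truncation level in Lemma~\ref{lem_distance}. This gives $\ell\leq L(\sigma)-\theta E_m/2\sigma^2+\eps$, whose maximum over $\sigma$ is $P_m-\frac{n-1}2\log\theta+\eps$.

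The case $\Delta=1$ shows that the polygon is asymptotically optimal among graphs with at most $m$ edges.

\begin{theorem}\label{thm_cycles}
Let $\nu$ have a smooth positive density on a smooth embedded closed curve in $\R^n$ with nowhere vanishing curvature, and let $k=1$. Suppose either that $n\geq4$ and $\chi$ is any fixed constant, or that $\chi=1$ and $\max\beta\geq270$. Then there are $a,\delta>0$ such that, for all large $m$, the fitted graph of every $\delta$-optimal model has
\[
b_1\geq am .
\]
This remains true after any edges of total weight at most $\delta$ are deleted.

There are absolute constants $n_0$ and $c_0>0$ such that for $n\geq n_0$ one may take $a=e^{c_0n}$.
\end{theorem}
\begin{proof}
First let $\chi=1$. By Lemma~\ref{lem_chords}, a $\delta$-optimal model has $\ell\geq P_m+a_0-\delta$. Choose $\Delta>1$ and $\eps$ with $2(n-1)\log\Delta+\eps<a_0/2$. Then choose $\delta<a_0/2$ small enough for~\eqref{eq_sparse}. It follows that more than $\Delta m$ edges remain after the deletion. There are at most $m$ vertices, so $b_1\geq(\Delta-1)m$.

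For large $n$ use Lemma~\ref{lem_fans} instead, and define $\Delta$ by $\log(2\Delta)=ne^{-C_1-C_2-1}$. The lower bound of that lemma exceeds the right side of~\eqref{eq_sparse} by at least $n-1-\eps$. So again more than $\Delta m$ edges remain, and $\Delta-1\geq e^{c_0n}$ for $n\geq n_0$.

For general $\chi$, write the covariance of the model as $\sigma^2TT^t$, with $T$ positive definite and $\det T=1$. Apply $T^{-1}$ to the model and to the data. This preserves $\ell$ and the fitted graph, and gives a model that is $\delta$-optimal among the isotropic models for the transformed curve. The matrices $T$ range over a compact set. All the estimates above depend only on upper bounds for finitely many derivatives of $\gamma$ and $f$, and on lower bounds for $\kappa$, $f$ and the ratio of chord to arc length. They are therefore uniform in $T$. For $n\geq4$ every transformed curve has $\max\beta\geq270$, so the isotropic argument applies.
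\end{proof}

\section{Simplices of higher dimension}
\label{section_higher}
We now fit $d$-simplices to a $d$-manifold, with $d\geq2$. The gain from crossing simplices was bounded for curves, but here it can grow with $m$. The construction resembles positional notation: each of the $d+1$ vertices of a simplex supplies one digit of the position at which it meets the manifold.

\begin{lemma}\label{lem_digits}
Let $X$ be a bounded subset of $\R^{d+l}\subset\R^n$, with $l\geq1$, and let $\sigma=m^{-(d+1)/l}$. For large $m$ there are vertex positions with the following property. For each $y\in X$, some $S\in A_d(m)$ has $g_S\geq c\sigma^{d-n}$ on the ball of radius $\sigma$ about $y$. The constant $c$ may depend on $X$.
\end{lemma}
\begin{proof}
After scaling, $X$ lies in the unit ball of $\R^d\times\R^l$. Choose a simplex $u_0,\dots,u_d$ in $\R^d$ whose barycentric coordinates $\lambda_i$ are at least $\alpha=1/(2d+2)$ on the ball of radius $2$. Put
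\[
q=\bigl\lfloor(m/(d+1))^{1/l}\bigr\rfloor,\qquad R_i=\alpha^{-i-1}(q-1)^{-i}.
\]
Over $u_i$ place the grid of $q^l$ equally spaced points in $[-R_i,R_i]^l$.

Given $y=(x,z_0)\in X$, we have $|z_0|_\infty\leq\alpha R_0$. Suppose inductively that $|z_i|_\infty\leq\alpha R_i$. Let $y_i$ be the point of the $i$th grid nearest to $z_i/\lambda_i(x)$, and put $z_{i+1}=z_i-\lambda_i(x)y_i$. Then $|z_{i+1}|_\infty\leq R_i/(q-1)=\alpha R_{i+1}$.

The simplex with vertices $(u_i,y_i)$ therefore passes within $|z_{d+1}|\leq C\sigma$ of $y$. It does so at a point whose distance from its boundary is at least $1$, and its volume is bounded. This gives the bound on $g_S$.
\end{proof}

For upper bounds we use an inequality of the type introduced by Gallager~\cite{gallager}. Let $r_S=p_Sg_S/\rho$ be the posterior probability of $S$, and let $\bar p_S=\int r_S\,d\nu$. Write $H$ for entropy, $\KL$ for relative entropy, and $F$ for the number of simplices with $p_S>0$.

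\begin{lemma}\label{lem_gallager}
For every model and every $\lambda>0$,
\begin{equation}\label{eq_gallager}
\ell+\KL(\bar\bp\,\|\,\bp)\leq\lambda H(\bar\bp)+(1+\lambda)\sum_S\bar p_S\log\int g_S^{1/(1+\lambda)}d\nu .
\end{equation}
If the noise is isotropic and $\nu$ has a bounded density on a compact $d$-manifold, then
\begin{equation}\label{eq_holder}
\ell\leq\lambda\log F-(n-d)\log\sigma+\lambda\max_{p_S>0}\log\int e^{-D_S^2/4\lambda\sigma^2}d\nu+C .
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu_S=r_S\nu/\bar p_S$. Integrating $\log\rho=\sum_Sr_S\log(p_Sg_S/r_S)$ gives
\[
\ell+\KL(\bar\bp\,\|\,\bp)=\sum_S\bar p_S\Bigl(\int\log g_S\,d\nu_S-\KL(\nu_S\|\nu)\Bigr).
\]
Since $r_S\leq1$, we have $\KL(\nu_S\|\nu)\leq-\log\bar p_S$. By Jensen's inequality,
\[
\int\log g_S\,d\nu_S-(1+\lambda)\KL(\nu_S\|\nu)\leq(1+\lambda)\log\int g_S^{1/(1+\lambda)}d\nu .
\]
These facts prove~\eqref{eq_gallager}. H\"older's inequality gives
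\[
\Bigl(\int g_S^{1/(1+\lambda)}d\nu\Bigr)^{1+\lambda}\leq\int g_Se^{D_S^2/4\sigma^2}d\nu\cdot\Bigl(\int e^{-D_S^2/4\lambda\sigma^2}d\nu\Bigr)^\lambda,
\]
so~\eqref{eq_holder} follows from~\eqref{eq_integrated} and $H(\bar\bp)\leq\log F$.
\end{proof}

Replacing $\Sigma$ by its largest eigenvalue times the identity lowers $\ell$ by at most $\frac n2\log\chi$. Bounded losses will not matter, so in the next two proofs we may take the noise to be isotropic.

\begin{theorem}\label{thm_sphere}
Let $\nu$ be uniform on the unit sphere $S^d\subset\R^{d+1}\subset\R^n$, let $k=d$ and fix $\chi$. In each case below there is $a>0$ such that, for all large $m$, every $1$-optimal model has the stated properties.
\begin{enumerate}
\item If $d\geq3$ and $n\geq2d+1$, then $b_d\geq am^{d+1}$. Moreover the fitted distribution $\sum_Sp_S\,\mathrm{Law}(VU_S)$ puts mass at least $a$ at distance at least $a$ from the sphere.
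\item If $d=2$ and $n\geq6$, then $b_2\geq am^{3(n-3)/(n-2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem_digits} with $l=1$ and give equal weight to all simplices. There are at most $m^{d+1}$ of them, so a $1$-optimal model has
\begin{equation}\label{eq_spherelower}
\ell\geq(n-d-1)(d+1)\log m-C .
\end{equation}
In particular $\sigma\to0$. There are $O(m^d)$ degenerate simplices and $O(m^d)$ faces of dimension $d-1$. Hence $b_d\geq F-Cm^d$.

The projection of $[S]$ to $\R^{d+1}$ lies in a hyperplane. For $d\geq2$, a coordinate of a uniform point on $S^d$ has a bounded density, so $\nu(D_S\leq t)\leq Ct$. Taking $d=2$ and $\lambda=n-2$ in~\eqref{eq_holder} gives $\ell\leq(n-2)\log F+C$. Together with~\eqref{eq_spherelower} this proves (2), since the exponent there exceeds $2$.

Now let $d\geq3$. Let $\omega_S$ be the width of $[S]$ within a $d$-plane containing it, and put $w_S=\min(1,\max(\sigma,\omega_S))$. A simplex of width $\omega$ has inradius at least $\omega/(d+1)$, so $\vol_d[S]\geq c\,\omega_S^d$. Use~\eqref{eq_pointwise} if $\omega_S\geq\sigma$, and the maximum of the Gaussian density otherwise. In both cases
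\[
g_S\leq C\sigma^{d-n}w_S^{-d}e^{-D_S^2/2\sigma^2}.
\]
Inside its hyperplane, the projection of $[S]$ lies within $\omega_S$ of a flat of dimension $d-1$. For $d\geq3$, two orthogonal coordinates on $S^d$ have a bounded joint density. So $\nu(D_S\leq t)\leq Ct\min(1,t+\omega_S)$, and therefore
\[
(n-d)\log\int g_S^{1/(n-d)}d\nu\leq\log\bigl(\sigma^{d-n}w_S^{-d}\bigr)+(n-d)\log(\sigma w_S)+C=(n-2d)\log w_S+C .
\]
Take $\lambda=n-d-1$ in~\eqref{eq_gallager} and compare with~\eqref{eq_spherelower}. This gives
\[
\lambda\bigl((d+1)\log m-H(\bar\bp)\bigr)+\KL(\bar\bp\,\|\,\bp)+(n-2d)\sum_S\bar p_S\log\frac1{w_S}\leq C .
\]
All three terms are non-negative, so each is bounded.

The first bound gives $F\geq e^{H(\bar\bp)}\geq cm^{d+1}$, and hence the estimate for $b_d$. By the third and Markov's inequality, there is a constant $\omega_0>0$ such that the simplices of width at least $\omega_0$ carry half of $\bar\bp$. By the second, they carry a proportion of $\bp$ that is bounded below. Each of them has volume at least $c\,\omega_0^d$. For $t\leq1$ a $d$-plane meets the shell $1-t\leq|x|\leq1+t$ in volume at most $Ct$. So for a small constant $t$, half of each such simplex is further than $t$ from the sphere.
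\end{proof}

The sphere in this theorem lies in a proper subspace. The next result needs no such assumption, although its conclusion concerns the mesh rather than homology.

\begin{theorem}\label{thm_mesh}
Let $\nu$ have a bounded density on a smooth closed $d$-manifold $X\subset\R^n$ whose second fundamental form is nonzero at every point. Let $k=d$, and fix $\chi$ and $B$. Suppose that
\[
d(d+1)(n-2d)>2(n-d)^2,
\]
as holds for $n=3d$ and $d\geq8$. Then there is $a>0$ such that, for large $m$, every model supported on at most $Bm$ simplices of diameter at most $Bm^{-1/d}$ has $\ell\leq\ell_m^*-a\log m$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem_digits} with $l=n-d$. Choose a $\sigma$-net of $X$ with $O(\sigma^{-d})$ points, and give equal weight to one simplex for each point. Then $\rho\geq c\sigma^{2d-n}$ on $X$, so
\[
\ell_m^*\geq\frac{(d+1)(n-2d)}{n-d}\log m-C .
\]

Now put $h=Bm^{-1/d}$. We claim that a simplex of diameter at most $h$ satisfies $\nu(D_S\leq t)\leq C(h+t)^{d-1}\sqrt t$. We may assume that $t$ is small. The set in question lies in a patch of diameter $O(h+t)$, which is a graph over a tangent plane. Let $A$ be a $d$-plane containing $[S]$.

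If the angle between $A$ and the tangent plane exceeds a small constant, then some unit linear function that is constant on $A$ has derivative bounded below along some coordinate direction of the patch. Otherwise, as the second fundamental form is nonzero, some such function has second derivative bounded below along some coordinate direction. In either case each line in that direction meets $\{D_S\leq t\}$ in length $O(\sqrt t)$. The claim follows by Fubini's theorem.

If $\sigma\leq h$, the claim and~\eqref{eq_holder} with $\lambda=2(n-d)$ give
\[
\ell\leq2(n-d)\log(mh^{d-1})+C=\frac{2(n-d)}d\log m+C .
\]
If $\sigma>h$, then $\ell\leq-(n-d)\log h+C$ by~\eqref{eq_integrated}, which is smaller. The hypothesis on $n$ says that the coefficient of $\log m$ in the lower bound is the larger one.
\end{proof}

\section{Discussion}
\label{section_discussion}
The models and the question come from Griffin~\cite{griffin}. His approximation theorem fixes the vertices and lets the dimension of the simplices grow. It shows that good approximations exist, but it does not identify the ones that the likelihood prefers. His experiments on digits use at most seven vertices in the plane, so they do not conflict with our asymptotic results.

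Likelihood-weighted edges were used earlier in Aupetit's generative Gaussian graph~\cite{aupetit}, which Maillot, Aupetit and Govaert~\cite{maillot} extended to complexes. Those methods start from a Delaunay complex. Bonnaire, Decelle and Aghanim~\cite{bonnaire} regularise a mixture model with a graph prior. Our theorems concern the unrestricted model and do not apply to these methods. They give a reason for imposing some such restriction.

Chakraborty and Nguyen~\cite{chakraborty} prove identifiability for mixtures whose components are concentrated near affine subspaces. In that setting the model is correctly specified. Our data are curved, so no finite model is correct, and the likelihood responds to the pattern of the approximation error.

Loaiza-Ganem, Ross, Cresswell and Caterini~\cite{loaiza} show that a flexible density can attain arbitrarily high likelihood by concentrating on a manifold, while having the wrong distribution along it. Theorem~\ref{thm_sphere} describes a different failure, in which the best model of each size does not concentrate on the manifold at all.

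Several ingredients are classical. The exponent $\frac15$ and the constant $720$ belong to the theory of piecewise linear approximation with free knots; see McClure~\cite{mcclure}. Testing a mixture by adding a component of small weight, as in Lemma~\ref{lem_chords}, is the gradient criterion of Lindsay~\cite{lindsay}. Lemma~\ref{lem_digits} is a geometric form of multistage vector quantisation~\cite{juang}. We know of no earlier result on the topology of the global maximum for smooth data.

\section{Conclusions}
\label{section_final}
With a fixed number of vertices and free use of simplices, maximum likelihood is not a consistent estimator of topology as the number of vertices grows. Under our assumptions it creates linearly many cycles on a curve, with a constant that is exponential in a large ambient dimension. On a sphere of high codimension it uses a positive proportion of all simplices and misplaces a fixed amount of mass.

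We have not settled the case of a uniformly sampled circle in $\R^2$ or $\R^3$ with isotropic noise, where the hypothesis of Lemma~\ref{lem_chords} fails. Nor have we treated covariances of unbounded condition number, or selection by the intrinsic encoding rate of~\cite{griffin}. The theorems concern models close to the global maximum, and the EM algorithm might stop at a worse model with better topology.

The extra edges in our examples for curves have length $O(1/m)$, so Theorem~\ref{thm_cycles} does not exclude recovery after coarsening at a chosen scale. Inequality~\eqref{eq_sparse} suggests a remedy that needs no scale: limit the edges as well as the vertices to $m$. The polygon is then asymptotically optimal. Whether the exact maximiser is then a single cycle remains open.

\appendix

\section{Finite and noisy samples}
\label{section_samples}
The proofs of Theorems~\ref{thm_cycles} and~\ref{thm_sphere} use optimality only to compare a model with those built in Lemmas~\ref{lem_chords}, \ref{lem_fans} and~\ref{lem_digits}. For curves the comparison tolerates a small constant error, and for spheres it tolerates any bounded error. This gives two extensions.

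\subsection{Samples of polynomial size}
Restrict the vertices to a fixed ball and the eigenvalues of $\Sigma$ to $[m^{-B},1]$. Take the ball and $B$ large enough to admit the comparison models.

\begin{lemma}
There is $C$ such that the following holds for $N\geq m^C$ independent observations from $\nu$. With probability tending to $1$ as $m\to\infty$, every maximiser of the sample log-likelihood over the restricted models satisfies the conclusions of Theorem~\ref{thm_cycles} or Theorem~\ref{thm_sphere}, under the hypotheses of that theorem.
\end{lemma}
\begin{proof}
On the support of $\nu$, the functions $\log g_S$ and their derivatives in $V$ and $\Sigma$ are bounded by some power $m^{C'}$. Replacing each $\log p_S$ by $\max(\log p_S,-3m^{C'})$ changes $\log\rho$ by $o(1)$, uniformly. Also $\log\rho$ is $1$-Lipschitz in the vector $(\log p_S+\log g_S)_S$ for the maximum norm.

There are polynomially many parameters. So the functions $\log\rho$ are polynomially bounded and have a uniform $o(1)$-net of size $\exp(m^{C''})$. By Hoeffding's inequality and a union bound, their sample averages are all within $o(1)$ of $\ell$ when $N\geq m^C$. A sample maximiser is therefore at least as good as each comparison model, up to $o(1)$.
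\end{proof}

\subsection{Noise in the data}
Suppose that the data are distributed as $\nu*N(0,\sigma_0^2I)$, and write $\tilde\ell$ for the resulting log-likelihood. Then
\[
\ell(\bp,V,\Sigma)-\tfrac12\sigma_0^2\tr\Sigma^{-1}\leq\tilde\ell(\bp,V,\Sigma)\leq\ell(\bp,V,\Sigma+\sigma_0^2I).
\]
Both bounds follow from Jensen's inequality. The first uses the convexity of $\log\rho(x)+\frac12x^t\Sigma^{-1}x$, and the second uses the concavity of the logarithm.

Apply the first bound to a comparison model and the second to a nearly optimal model for $\tilde\ell$. Adding $\sigma_0^2I$ does not increase the condition number, and it leaves $\bp$ and $V$ unchanged. Hence Theorem~\ref{thm_cycles} holds for the noisy data when $\sigma_0=o(m^{-2})$, and Theorem~\ref{thm_sphere} holds when $\sigma_0=O(m^{-(d+1)})$.

\end{document}
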